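# Finding Group Steiner Trees in Directed Graphs without Enumerating Roots

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given a weighted directed graph of size $m$ and $k$ vertex groups, the *directed group Steiner tree* problem asks for a lightest out-tree, with any root, that meets every group. Merging shortest paths gives an approximation guarantee linear in $k$ with $O(k)$ runs of Dijkstra's algorithm. We ask how much more time a guarantee of $k^{1-\epsilon}$ costs, when polynomial factors in $k$ are free. For fixed $\epsilon\le 1/9$, we give a randomized $8k^{1-\epsilon}$-approximation algorithm with time complexity $k^{O(1)}m^{1+3\epsilon}\log m$, whereas trying every root takes quadratic time. Assuming the Orthogonal Vectors conjecture in moderate dimension, we prove that the exponent of $m$ must be at least $1+\Omega(\epsilon/\log(1/\epsilon))$. Under the same conjecture, even with a given root, a guarantee of $k^{1/2-\epsilon}$ requires an exponent larger than 1. The conjecture thus determines the best exponent of $k$ attainable in time $k^{O(1)}m^{1+o(1)}$: it is 1 for a free root, and $1/2$ for a given root and for the classical directed Steiner tree problem.

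## 1 INTRODUCTION

Given a directed graph and $k$ vertex groups, a *directed group Steiner tree* is a minimum-weight out-tree that contains a vertex of every group. Such trees answer keyword queries in relational databases [6, 11]. Vertices are tuples, arcs are references, and each group consists of the tuples that match one keyword. The user supplies no root. Finding the tuple that ties the keywords together is part of the task.

Sun et al. [20] study the undirected problem with vertex and edge weights, and identify the loop over candidate roots as a bottleneck. Their FastAPP algorithm searches from the groups instead, and keeps a guarantee of $k-1$. Their PartialOPT algorithm improves the guarantee by connecting $h$ groups optimally, at a cost exponential in $h$. They close by noting that both methods carry over to directed graphs.

This suggests a question: *is a linear guarantee the price of not enumerating roots?* With a given root, a guarantee of $O(\sqrt k)$ takes time near-linear in the graph size $m$ [8]. Trying every root makes this quadratic. Existing hardness results [3, 5, 13] cannot explain the difference, since both running times are polynomial.

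We answer the question for directed graphs. Our lower bounds assume Hypothesis 1 in Section 2, which follows from the Orthogonal Vectors (OV) conjecture. Our contributions are as follows.

- We develop SampleAPP (Section 3), a randomized $8k^{1-\epsilon}$-approximation algorithm for any fixed $\epsilon\in(0,1/3)$. Its time complexity is
$$O\Big(k^{1+\epsilon}\log k\cdot |V|^{\frac{2\epsilon}{1-3\epsilon}}\cdot\big(|E|+|V|\log|V|+k|V|\big)\Big).$$
- We transform OV into a geometric reachability problem (Section 4). A solution becomes a straight path on a torus, and without a solution all paths stay close to where they start.
- Under Hypothesis 1, a guarantee of $O(k^{1-\epsilon})$ requires time $m^{1+\Omega(\epsilon/\log(2/\epsilon))}$, whatever polynomial factor in $k$ is allowed (Section 5.1). Hence the linear guarantee has the optimal exponent in almost-linear time. For small $\epsilon$, the extra exponent of SampleAPP is optimal up to a factor of $O(\log(1/\epsilon))$. The bound extends to algorithms that, like PartialOPT, spend time exponential in a parameter $h=k^\beta$.
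- Under Hypothesis 1, no algorithm with time complexity $k^{O(1)}m^{1+o(1)}$ has a guarantee of $O(k^{1/2-\epsilon})$ for a given root (Section 5.2). This matches the exponent in [8].

## 2 PROBLEM FORMULATION

Let $G(V,E,w,c)$ be a directed graph with nonnegative vertex weights $w$ and arc weights $c$. Let $\Gamma$ be a family of $k\ge2$ vertex groups. Write $n=|V|$ and $m=|V|+|E|$. An *out-tree* is a tree whose arcs point away from its root. Following [20], for a given $\lambda\in[0,1]$, the weight of an out-tree $(V',E')$ is
$$(1-\lambda)\sum_{v\in V'}w(v)+\lambda\sum_{e\in E'}c(e).$$

**Problem 1 (Free Root).** *Find a minimum-weight out-tree that meets every group in $\Gamma$.*

**Problem 2 (Given Root).** *Find such an out-tree among those rooted at a given vertex.*

We assume feasibility, which $k$ graph searches can test, and write $OPT$ for the optimal weight. Give each arc $(u,v)$ the *length* $\lambda c(u,v)+(1-\lambda)w(v)$. The weight of an out-tree rooted at $r$ is then $(1-\lambda)w(r)$ plus its total length. Let $dist(v,g)$ be the distance from $v$ to the nearest vertex of $g$.

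**Three benchmarks.** The following guarantees are known or immediate.

1. Let $\mu(r)=(1-\lambda)w(r)+\max_g dist(r,g)$ and $B_0=\min_r\mu(r)$. These values take $k$ runs of Dijkstra's algorithm in the reversed graph. Merging the shortest paths from a minimizer, as FastAPP does, gives weight at most $kB_0$. Thus $B_0\le OPT\le kB_0$.
2. The dynamic program DPBF [11] finds, for all roots at once, the lightest trees that meet $h$ given groups, in $2^{O(h)}m\log m$ time. Split $\Gamma$ into blocks of at most $h$ groups, and choose the root with the smallest sum over blocks. This gives a guarantee of $\lceil k/h\rceil$.
3. For Problem 2, the two-level greedy algorithm [8] has a guarantee of $O(\sqrt k)$. It needs only distances from the root and to the groups, so it takes $k^{O(1)}m\log m$ time.

Our lower bounds start from the next problem. A *branching program* is an acyclic decision diagram with a start node, an accepting node and a rejecting node. Each non-final node reads one input bit to choose its successor.

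**Problem 3 (Satisfying Pair [1, 9]).** *Given a branching program $P$ with $S$ nodes and two lists of $M$ bit strings of length at most $S$, decide whether $P$ accepts some pair $(a,b)$ with one string from each list.*

**Hypothesis 1.** *For no $\delta>0$ can a bounded-error randomized word-RAM algorithm solve Problem 3 in time $S^{O(1)}M^{2-\delta}$.*

Orthogonality of Boolean vectors has a branching program of linear size. Hence Hypothesis 1 follows from the OV conjecture in moderate dimension [12, 22], which excludes time $M^{2-\delta}$ times a polynomial in the dimension. It also follows if satisfiability of polynomial-size branching programs on $\nu$ variables needs time $2^{(1-o(1))\nu}$.

Several other hypotheses, including SETH and the hyperclique hypothesis, were refuted in 2026 (see [7]). We use none of them, and we know of no refutation of Hypothesis 1.

## 3 AN $8k^{1-\epsilon}$-APPROXIMATION ALGORITHM

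A root can beat the linear guarantee if it finds vertices that are close to many of its uncovered groups. Different roots have different uncovered groups. SampleAPP serves all of them with shared searches, by sampling groups in the manner of locality-sensitive hashing [10, 16].

**Algorithm 1: The SampleAPP algorithm**

1. Compute all $dist(v,g)$, all $\mu(r)$, and $B_0$. Let $\Theta$ be the tree of the first benchmark. If $B_0=0$, return $\Theta$.
2. Set $t=k^\epsilon$ and $s=\lceil\ln(2n)/\ln(k/t^3)\rceil$.
3. For each $B\in\{2^iB_0:0\le i\le\lceil\log_2k\rceil\}$, execute Lines 4–9.
4. For every $v$, set $\Gamma_v=\{g:dist(v,g)\le B/t\}$, $U_v=\Gamma\setminus\Gamma_v$ and $C_v=\{v\}$.
5. Repeat Lines 6–8 for $\lceil20kt^{2s-1}\rceil$ trials.
6. Draw $s$ groups independently and uniformly, forming a set $\Pi$. Let $X=\{v:\Pi\subseteq\Gamma_v\}$.
7. With one reversed Dijkstra search from $X$, find a nearest $x_r\in X$ for every $r$ that can reach $X$.
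8. For every such $r$ with $dist(r,x_r)\le B$ and $|\Gamma_{x_r}\cap U_r|\ge t$, add $x_r$ to $C_r$ and remove $\Gamma_{x_r}$ from $U_r$.
9. If some $r$ has $\mu(r)\le B$ and $|U_r|\le k/t$, build a tree for one such $r$. Replace $\Theta$ if this tree is lighter.
10. Return $\Theta$.

**Description of SampleAPP.** The value $B$ is a guess for $OPT$. Each root $r$ keeps a set $C_r$ of centers and a set $U_r$ of uncovered groups. Line 9 merges shortest paths of three kinds: from $r$ to each center, from $r$ to each group in $U_r$, and to each other group $g$ from a center $v$ with $g\in\Gamma_v$. It then takes a spanning out-tree of the union, rooted at $r$.

**Example of SampleAPP.** We orient the tight example in [20]. Let $r$ have arcs of length 1 to $v_1,\dots,v_{k-1}$ and an arc of length $1.1$ to $v_0$. Vertex weights are zero. The groups are $\{r\}$ and all $\{v_0,v_i\}$. Merging shortest paths costs $k-1$. If $B=2$ and $t>2$, a sample that avoids $\{r\}$ and contains two different groups gives $X=\{v_0\}$. Then $r$ adopts $v_0$ as a center, which yields the optimal tree.

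**Approximation guarantee of SampleAPP.** All proofs are in the supplement that follows the references.

**Theorem 1.** *For fixed $\epsilon\in(0,1/3)$, SampleAPP returns a feasible solution to Problem 1. With probability at least $0.9$, its weight is at most $8k^{1-\epsilon}\cdot OPT$.*

**Time complexity of SampleAPP.** There are $O(\log k)$ guesses. Since $t^{2s}\le t^2(2n)^{2\epsilon/(1-3\epsilon)}$, each guess uses $O(k^{1+\epsilon}n^{2\epsilon/(1-3\epsilon)})$ trials. A trial costs $O(|E|+n\log n+kn)$, as do Lines 4 and 9. Line 1 costs no more than $k$ trials. This gives the bound in Section 1, which is $k^{O(1)}m^{1+3\epsilon}\log m$ for $\epsilon\le1/9$.

## 4 FROM SATISFYING PAIRS TO STRAIGHT PATHS

By repeating strings, assume that $M=N^2$. Index the two lists as $a_{u,e}$ and $b_{v,e'}$, with $u,v,e,e'\in[N]$. Call $(u,v)$ a *hit* if $P$ accepts $(a_{u,e},b_{v,e'})$ for some $e,e'$. We need a graph of size polynomially below $N^4$ in which a hit has a large effect.

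Fix an integer $L\ge4$. Let $d$ be the least positive integer with $(2L)^de^{d/(30L)}\ge N$, and put
$$Z=\mathbb Z_{2L}^d,\qquad D=e^{d/(30L)},\qquad \gamma=\frac1{1+30L\ln(2L)}.$$
Then $N\le|Z|D\le3LN$, $d=\Theta(\log N)$ and $D=\Theta(N^\gamma)$. Asymptotic notation refers to $N\to\infty$ with $L$ fixed.

### 4.1 Lines and switching walks

A *mask* is a vector $\omega\in\{0,1\}^d$ with at least $d/3$ ones. Write $\odot$ for the coordinatewise product. For all $u,v\in[N]$, choose maps of $Z$,
$$f_u(x)=\xi_u\odot x+z_u,\qquad f'_v(x)=\eta_v\odot x+z'_v,$$
with independent uniform signs $\xi_u,\eta_v\in\{\pm1\}^d$ and shifts $z_u,z'_v\in Z$. For a given mask, the *position* of $(u,v)$ at time $j$ is
$$pos_j(u,v)=f'_v(f_u(j\omega)).$$
The starting position does not depend on $\omega$. Each time step adds $\xi_u\odot\eta_v\odot\omega$. Since $-L=L$ in $\mathbb Z_{2L}$,
$$pos_L(u,v)=pos_0(u,v)+L\omega. \tag{1}$$

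Pairs $(u,v)$ and $(u',v')$ *meet at time $j$* if $f_u(j\omega)=f_{u'}(j\omega)$ and $pos_j(u,v)=pos_j(u',v')$. A *switching walk* of length $j\le L$ is a sequence $(u_0,v_0),\dots,(u_j,v_j)$ in which, for each $i<j$, pairs $i$ and $i+1$ are distinct and meet at time $i$. A switching walk of length $L$ satisfies
$$pos_L(u_L,v_L)=pos_0(u_0,v_0)+\Delta,\qquad \Delta=\sum_{i=1}^L\xi_{u_i}\odot\eta_{v_i}\odot\omega\in\mathbb Z^d. \tag{2}$$

Call a pair *calm* if at most $\sqrt N$ switching walks start at it, and all those of length $L$ have $\|\Delta\|^2\le4Ld$. Norms are Euclidean.

**Lemma 1.** *For a fixed mask, a fixed pair is calm with probability $1-O(e^{-d/40})$.*

Thus a line travels distance $\Theta(L\sqrt d)$, while a switching walk from a calm pair travels $O(\sqrt{Ld})$. This is the reason for composing the two maps. If $u$ and $v$ moved separate points, a walk could change only $u$ in its first half and only $v$ in its second half. Each point would then go straight for half of the time. With composition, either change randomizes the whole direction.

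### 4.2 The transformation

The next gadget forces a pair to switch unless it is a hit.

**Lemma 2.** *Let $Q\le N$ be a positive integer, and let $\mathcal U,\mathcal V\subseteq[N]$ have at most $Q^4$ elements each. There is an acyclic graph of size $O(S^6N^2Q^7)$, with inputs and outputs indexed by $\mathcal U\times\mathcal V$, in which input $(u,v)$ reaches output $(u,v)$ if and only if $(u,v)$ is a hit. Every input–output path has $2S+4$ arcs. The graph can be built in time near-linear in this size bound.*

The gadget saves a factor of $Q$ over testing all $N^2Q^8$ string pairs. In exchange, it allows paths between different pairs. Lemma 1 makes those paths harmless. Put $\ell=L(2S+4)$.

**Theorem 2.** *Given an instance of Problem 3 and masks $\omega_1,\dots,\omega_T$ with $T\le d^{O(1)}$, a randomized algorithm builds an acyclic graph $H$ in time $S^{O(1)}N^{4-\gamma/4+o(1)}$. The graph has designated sources and sinks, each with a label $lab(\cdot)\in Z$, such that:*

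*(a) No arc enters a source, and every source–sink path has $2\ell$ arcs. The last $\ell$ arcs are determined by the sink, and these arc sets are disjoint for different sinks.*

*(b) If there is a hit, then with probability $1-o(1)$ some source $x$ reaches, for every $i\in[T]$, a sink labelled $lab(x)+L\omega_i$.*

*(c) If there is no hit, then whenever a source $x$ reaches a sink $y$, we have $lab(y)=lab(x)+\Delta$ for some $\Delta\in\mathbb Z^d$ with $\|\Delta\|^2\le4Ld$.*

## 5 TWO LOWER BOUNDS

Both theorems apply to randomized algorithms that succeed with probability $2/3$. For Problems 1 and 2, they hold already on acyclic graphs with unit arc weights and $\lambda=1$.

### 5.1 A lower bound for a free root

**Theorem 3.** *Assume Hypothesis 1. There is an absolute constant $c_0>0$ such that, for all $\epsilon>0$ and $\beta\ge0$ with $\epsilon+\beta<1$, no algorithm for Problem 1 has a guarantee of $O(k^{1-\beta-\epsilon})$ and a time complexity of*
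$$k^{O(1)}\cdot2^{O(k^\beta)}\cdot m^{1+c_0\epsilon/\log(2/\epsilon)}.$$

The case $\beta=0$ matches the exponent of the first benchmark and complements Theorem 1. The case $\beta>0$ matches the exponent of the second benchmark with $h=\lceil k^\beta\rceil$.

In the proof, each point of $Z$ is assigned a small set of groups, and each sink belongs to the groups of its label. A source belongs to all groups except those of its antipode. A straight path therefore completes the cover, while a sink near the source supplies very few of the missing groups.

### 5.2 A lower bound for a given root

**Theorem 4.** *Assume Hypothesis 1. For every $\epsilon\in(0,1/2)$, there is a $\delta>0$ such that no algorithm for Problem 2 has a guarantee of $O(k^{1/2-\epsilon})$ and a time complexity of $k^{O(1)}m^{1+\delta}$. The same holds for the directed Steiner tree problem with $k$ terminals and arc weights in $\{0,1\}$.*

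Here a tree may buy several sources, so a source cannot be given most groups for free. Instead, we use many masks. The straight paths from one source spread over all $k$ groups. Switching walks remain essentially within a set of about $\sqrt k$ groups that depends only on the source.

## 6 RELATED WORK

**Group Steiner tree algorithms.** Sun et al. [20] give the fast linear guarantees that motivate our question. Sublinear guarantees through trees of bounded height appear in [8, 14]. For the undirected problem, Yang et al. [23] recently obtained a sublinear guarantee at a speed comparable to that of linear-guarantee solvers. Under Hypothesis 1, Theorem 3 excludes a directed counterpart with guarantee $k^{1-\epsilon}$ and almost-linear worst-case time. We know of no earlier $O(k^{1-\epsilon})$-approximation for Problem 1 with time complexity $k^{O(1)}m^{1+O(\epsilon)}$.

**Hardness of directed Steiner trees.** Hajiaghayi and Yun [13], Azar et al. [3], and Belgi and Nutov [5] conditionally exclude polylogarithmic guarantees, and larger subpolynomial ones, in polynomial time. The closest result to ours is in [13]. Under a conjecture on sparse XOR systems, the best guarantee on unit-cost graphs in time $n^a$ has exponent $a^{-1+o(1)}$ in $n$, as $a\to\infty$. Our results concern the opposite end of the time scale, and give exact exponents in $k$. To our knowledge, no such exponent was previously determined for a fixed polynomial running time. Zosin and Khuller [24] prove an $\Omega(\sqrt k)$ integrality gap for the flow relaxation, which limits only algorithms analyzed against that relaxation.

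**Related techniques.** Approximation gaps were derived from OV by Abboud et al. [2]. Testing a witness by requiring a path to return to its starting state appears in Lincoln et al. [18]. Lemma 2 rests on the convexity idea of Behrend [4], which Hesse [15] used in layered digraphs. Tierno and Yang [21] encode hyperclique candidates as constant-direction trajectories with an energy coordinate, to prove hardness for reachability diameter. We claim no novelty for this device. Our main addition is the amplification in Lemma 1 and Theorem 2, which turns a failure to return into a large geometric gap. The random caps in the proof of Theorem 3 follow Karger et al. [17], and we bound their size by the block argument of Montgomery-Smith [19].

## 7 CONCLUSIONS AND FUTURE WORK

Under Hypothesis 1, the best guarantee for directed group Steiner trees in time $k^{O(1)}m^{1+o(1)}$ has exponent 1 in $k$ for a free root, and $1/2$ for a given root. Lowering the first exponent by a small $\epsilon$ raises the exponent of $m$ by between $\Omega(\epsilon/\log(1/\epsilon))$ and $O(\epsilon)$. Closing this logarithmic gap remains open.

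Our lower bounds are asymptotic and involve large constants, so they do not predict performance for the few groups of a typical query. They also rely on arc directions, and do not apply to undirected graphs.

---

# Supplemental Materials

**Road map.** Section S1 proves the guarantee of SampleAPP. Sections S2 and S3 prove Lemmas 1 and 2, and Section S4 combines them into the transformation. Sections S5 and S6 prove the two lower bounds.

We use three standard bounds. If $W$ is a sum of independent indicators, then
$$\Pr[W\ge x]\le2^{-x}\ \text{ for } x\ge6\,\mathbb EW,\qquad \Pr[W\le\mathbb EW/2]\le e^{-\mathbb EW/8}. \tag{3}$$
If $\zeta$ is a uniform sign vector and $x>0$, Hoeffding's inequality gives $\Pr[\langle\zeta,z\rangle\ge x]\le e^{-x^2/(2\|z\|^2)}$.

## S1 THE APPROXIMATION GUARANTEE OF SampleAPP

*Proof of Theorem 1.* The case $B_0=0$ is immediate. Otherwise, consider a guess with $OPT\le B\le2\,OPT$.

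Each update removes at least $t$ groups from $U_r$, so a root is updated at most $k/t$ times. A tree built in Line 9 therefore has weight at most
$$B+\frac kt B+\frac kt B+k\frac Bt\le\frac{4kB}t\le8k^{1-\epsilon}\,OPT.$$
The four terms account for the root and the three kinds of paths. The root $r$ of an optimal tree has $\mu(r)\le B$. It remains to show that it ends with $|U_r|\le k/t$ with probability at least $0.9$.

*Few centers suffice.* Let $dep(v)$ be the length of the path from $r$ to $v$ in the optimal tree. Choose $\theta$ uniformly in $(0,B/t]$. Mark the head of a tree arc $(u,v)$ if $(dep(u),dep(v)]$ meets the grid $\theta+(B/t)\mathbb Z$. The tree has length at most $B$, so the expected number of marks is at most $t$. Fix a $\theta$ with at most $t$ marks.

For a tree vertex $x$, let $y$ be its lowest ancestor, possibly $x$ itself, that is marked or is $r$. The interval $(dep(y),dep(x)]$ misses the grid, so $dist(y,x)\le B/t$. Hence $\Gamma_r$ and the sets $\Gamma_v$ of the marked vertices cover $\Gamma$.

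*A trial makes progress.* Condition on earlier trials, and suppose $|U_r|>k/t$. Since $U_r\cap\Gamma_r=\emptyset$, some marked $v$ has $|\Gamma_v\cap U_r|\ge k/t^2$. Thus
$$\Pr[\Pi\subseteq\Gamma_v\cap U_r]\ge t^{-2s}.$$
Call a vertex $x$ *poor* if $|\Gamma_x\cap U_r|<t$. By the choice of $s$,
$$\Pr[\Pi\subseteq\Gamma_x\cap U_r\text{ for some poor }x]\le n(t/k)^s\le t^{-2s}/2.$$
With probability at least $t^{-2s}/2$, the first event occurs and the second does not. Then $\Pi\subseteq U_r$, the set $X$ contains $v$, and $X$ contains no poor vertex. Since $dist(r,x_r)\le dist(r,v)\le B$, Line 8 updates $r$.

The expected number of trials until $|U_r|\le k/t$ is therefore at most $2t^{2s}\cdot k/t$. Markov's inequality completes the proof. □

## S2 THE SWITCHING WALKS

*Proof of Lemma 1.* Consider sequences of pairs that start at the fixed pair and have distinct consecutive entries. Call such a sequence *fresh* if, whenever its first or second index changes, that index takes a value it has not taken before. Call each such value a *new index*.

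*Counting fresh walks.* Fix a fresh sequence with $\nu$ new indices, and condition on all signs. Taken in order, the meeting conditions prescribe exactly one value for the shift of each new index, and impose nothing else. The sequence is thus a switching walk with probability $|Z|^{-\nu}$, whatever the signs are. In particular, conditioned on this event, the signs remain independent and uniform.

Each step changes one index or both, and $N/|Z|\le D$. Hence the expected number of fresh switching walks is at most
$$\sum_{j=0}^L(2D+D^2)^j=O(D^{2L})=O(e^{d/15}). \tag{4}$$
In the next two steps, we condition on a fixed fresh sequence being a switching walk.

*Returning to an old index.* Let the walk have length $j<L$, and put $p_i=f_{u_i}(i\omega)$. Say that it has a *collision* if, for some $i<j$, one of the following holds:

- $u_i\ne u_j$ and $f_{u_i}(j\omega)=f_{u_j}(j\omega)$;
- $v_i\ne v_j$ and $f'_{v_i}(p_j)=f'_{v_j}(p_j)$.

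If a switching walk is not fresh, then its longest fresh prefix has a collision.

The meeting conditions give $p_r-p_{r-1}=\xi_{u_r}\odot\omega$ and $f'_{v_r}(p_r)-f'_{v_{r-1}}(p_{r-1})=\eta_{v_r}\odot\xi_{u_r}\odot\omega$. Summing, we obtain in $Z$
$$f_{u_j}(j\omega)-f_{u_i}(j\omega)=\sum_{r=i+1}^j(\xi_{u_r}-\xi_{u_i})\odot\omega, \tag{5}$$
$$f'_{v_j}(p_j)-f'_{v_i}(p_j)=\sum_{r=i+1}^j(\eta_{v_r}-\eta_{v_i})\odot\xi_{u_r}\odot\omega. \tag{6}$$

Fix a coordinate where $\omega$ is 1. Suppose $u_i\ne u_j$. Flipping this coordinate of $\xi_{u_j}$ changes (5) by $\pm2\,|\{r\in(i,j]:u_r=u_j\}|$. This is nonzero modulo $2L$, because $j<L$. So the coordinate of (5) vanishes with probability at most $1/2$.

Suppose $v_i\ne v_j$. Flipping this coordinate of $\eta_{v_j}$ changes (6) by $\pm2W$, where $W$ is the sum of this coordinate of $\xi_{u_r}$ over all $r\in(i,j]$ with $v_r=v_j$. Here $|W|<L$, and $W$ is independent of the signs $\eta$. Moreover, $W\neq0$ with probability at least $1/2$, since flipping $\xi_{u_j}$ changes it. So the coordinate of (6) vanishes with probability at most $3/4$.

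The coordinates are independent. A collision therefore has probability at most $2L(3/4)^{d/3}$.

*Large displacement.* Let the walk have length $L$. Each product $\xi_{u_i}\odot\eta_{v_i}$ with $i\ge1$ contains a sign vector that appears in no earlier product. These products are therefore independent and uniform. Each coordinate $W$ of $\Delta$ is zero or a sum of $L$ independent signs, so $\mathbb Ee^{xW}\le e^{x^2L/2}$. With $Y$ an independent standard Gaussian,
$$\mathbb E\,e^{W^2/(4L)}=\mathbb E\,e^{YW/\sqrt{2L}}\le\mathbb E\,e^{Y^2/4}=\sqrt2.$$
Markov's inequality gives $\Pr[\|\Delta\|^2>4Ld]\le(\sqrt2/e)^d$.

*Conclusion.* By (4), the probability that some fresh walk has a collision or a large displacement is
$$O(e^{d/15})\cdot\Big(2L(3/4)^{d/3}+(\sqrt2/e)^d\Big)=O(e^{-d/40}),$$
since $\frac13\ln\frac43-\frac1{15}>\frac1{40}$. Without collisions, all switching walks are fresh. Finally, $N\ge8^d/(3L)$. By (4) and Markov's inequality, there are more than $\sqrt N$ fresh walks with probability $O(e^{-d/2})$. □

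## S3 THE GADGET

*Proof of Lemma 2.* Give the elements of $\mathcal U$ distinct tags in $[Q]\times[Q^2]\times[Q]$, and do the same for $\mathcal V$. For an element $u$ with tag $(x_1,x_2,\theta)$, call $\theta$ its *slope*, and define
$$tr_i(u)=(x_1+i\theta,\ x_2+i\theta^2),\qquad 0\le i\le S.$$
These points lie in a set $Y$ of size $(S+1)^2Q^3$.

For a node $\sigma$ of $P$ that reads the first string, let $\pi_{u,e}(\sigma)$ be its successor on $a_{u,e}$. For every other node, let $\pi_{u,e}(\sigma)=\sigma$. Define $\pi'_{v,e'}$ in the same way for the second string $b_{v,e'}$. Then $P$ accepts $(a_{u,e},b_{v,e'})$ if and only if $(\pi'_{v,e'}\circ\pi_{u,e})^S$ maps the start node to the accepting node.

Besides its inputs and outputs, the gadget has an entry vertex and an exit vertex for each $(y,y')\in Y^2$. It also has vertices $\langle i;y,y',e,e',\sigma\rangle$ for $0\le i\le2S$. For all values of the variables, with $1\le i\le S$, it has the following arcs:

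1. input $(u,v)\to$ entry $(tr_0(u),tr_0(v))$;
2. entry $(y,y')\to\langle0;y,y',e,e',\text{start}\rangle$;
3. $\langle2i-2;tr_{i-1}(u),y',e,e',\sigma\rangle\to\langle2i-1;tr_i(u),y',e,e',\pi_{u,e}(\sigma)\rangle$;
4. $\langle2i-1;y,tr_{i-1}(v),e,e',\sigma\rangle\to\langle2i;y,tr_i(v),e,e',\pi'_{v,e'}(\sigma)\rangle$;
5. $\langle2S;y,y',e,e',\text{accept}\rangle\to$ exit $(y,y')$;
6. exit $(tr_S(u),tr_S(v))\to$ output $(u,v)$.

There are $O(Q^8+S^2N^2|Y|^2)$ vertices. There are $O(Q^8)$ arcs of types 1 and 6, $O(N^2|Y|^2)$ of types 2 and 5, and $O(S^2N^2Q^4|Y|)$ of types 3 and 4. The total is $O(S^6N^2Q^7)$, and the arcs can be listed directly. Every input–output path has $2S+4$ arcs.

If $(u,v)$ is a hit, use $u$, $v$ and the witnessing $e,e'$ throughout. This gives the required path.

Conversely, take a path from input $(u,v)$ to output $(u,v)$. The values $e,e'$ are constant along it. Let $u_1,\dots,u_S$ generate its arcs of type 3, with slopes $\theta_1,\dots,\theta_S$, and let $\theta$ be the slope of $u$. The component $y$ moves from $tr_0(u)$ to $tr_S(u)$, so
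$$\sum_i\theta_i=S\theta,\qquad\sum_i\theta_i^2=S\theta^2.$$
Hence $\sum_i(\theta_i-\theta)^2=0$, and every slope equals $\theta$. It follows that $tr_{i-1}(u_i)=tr_{i-1}(u)$ for each $i$. Thus $u_i$ and $u$ have the same tag, and $u_i=u$. In the same way, every arc of type 4 is generated by $v$. The path therefore follows an accepting computation on $(a_{u,e},b_{v,e'})$. □

## S4 THE TRANSFORMATION

*Proof of Theorem 2.* Choose the maps $f_u,f'_v$ once, and use them for all masks. For $p,q\in Z$, each of the sets $\{u:f_u(p)=q\}$ and $\{v:f'_v(p)=q\}$ has a binomial size with mean at most $D$. By (3), all these sets have at most $6D$ elements, except with probability $2|Z|^22^{-6D}=o(1)$. In the exceptional case, output the empty graph. Otherwise, put $Q=\lceil(6D)^{1/4}\rceil$.

For each mask $\omega$, create vertices $[j;u,v]$ for $0\le j\le L$. For each $j<L$, the rectangles
$$\{u:f_u(j\omega)=p\}\times\{v:f'_v(p)=q\},\qquad p,q\in Z,$$
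partition $[N]^2$. Two pairs lie in the same rectangle exactly when they meet at time $j$. For each rectangle, insert the gadget of Lemma 2, with inputs $[j;u,v]$ and outputs $[j+1;u,v]$. Attach to each $[L;u,v]$ a new path of $\ell$ arcs. Its last vertex is a sink, labelled $pos_L(u,v)$.

Identify the $T$ copies of each vertex $[0;u,v]$. If $(u,v)$ is calm for every mask, make this vertex a source, labelled $pos_0(u,v)$. Otherwise, delete it. Property (a) holds by construction.

*Time complexity.* For each mask, the gadgets have total size
$$O\big(|Z|^2S^6N^2D^{7/4}\big)=O\big(S^6N^4D^{-1/4}\big)=O\big(S^6N^{4-\gamma/4}\big).$$
The attached paths add $\ell N^2$ arcs. To test whether a pair is calm, enumerate its switching walks, and stop once more than $\sqrt N$ are found. The rectangle of possible extensions of a walk is found in $O(Nd)$ time. Testing all pairs for all masks thus takes $O(TN^{3.5}d)$ time. Since $T=N^{o(1)}$, the stated bound follows.

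*Property (b).* Fix a hit $(u,v)$. By Lemma 1, it is calm for all masks with probability $1-O(Te^{-d/40})=1-o(1)$. By Lemma 2, for each mask there is a path through $[0;u,v],\dots,[L;u,v]$. Equation (1) gives the label of its sink.

*Property (c).* A source–sink path lies in the part of one mask, and visits vertices $[j;u_j,v_j]$ for $j=0,\dots,L$. Pairs $j$ and $j+1$ belong to the same gadget, so they meet at time $j$. They are distinct by Lemma 2, since there is no hit. They thus form a switching walk from a calm pair, and (2) applies. □

## S5 THE LOWER BOUND FOR A FREE ROOT

*Proof of Theorem 3.* Put $\Lambda=\lceil9/\epsilon\rceil$ and $L=256\Lambda$. Apply Theorem 2 with the single all-ones mask $\mathbf 1$. Set
$$\beta'=\beta+\frac\epsilon3,\qquad r=\Big\lfloor\frac{(1/\beta'-1)\ln d}{\Lambda}\Big\rfloor,\qquad K=\lceil de^{\Lambda r}\rceil,\qquad \tau=L\sqrt{\frac{rd}{128}}.$$
Then $r\to\infty$, $r\le d$ for large $N$, and $K=\Theta(d^{1/\beta'})$.

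*Embedding the torus.* List the $2L$ integer points on the boundary of $[-L/4,L/4]^2$ in cyclic order. This defines $\phi:\mathbb Z_{2L}\to\mathbb Z^2$, whose values have norm at least $L/4$. Apply $\phi$ to each coordinate to obtain $\Phi:Z\to\mathbb Z^{2d}$. Then
$$\Phi(q+L\mathbf 1)=-\Phi(q),\qquad\|\Phi(q+\Delta)-\Phi(q)\|\le\|\Delta\|.$$
Choose independent uniform $\zeta_1,\dots,\zeta_K\in\{\pm1\}^{2d}$, and define
$$Cap(q)=\{i\in[K]:\langle\zeta_i,\Phi(q)\rangle\ge\tau\}.$$

*Caps are large.* Split the $d$ coordinates into $r$ blocks, each of size at least $d/(2r)$. The contribution $W$ of a block to $\langle\zeta_i,\Phi(q)\rangle$ is symmetric. It has variance $\sigma^2\ge L^2d/(32r)$, and $\mathbb EW^4\le3\sigma^4$. The Paley–Zygmund inequality gives $\Pr[W^2\ge\sigma^2/4]\ge3/16$. Since $\sigma/2\ge\tau/r$, we have $\Pr[W\ge\tau/r]\ge3/32>e^{-3}$.

The blocks are independent, so $\Pr[i\in Cap(q)]\ge e^{-3r}$. By (3) and a union bound over the $e^{O(d)}$ points of $Z$, with probability $1-o(1)$,
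$$|Cap(q)|\ge\tfrac12de^{(\Lambda-3)r}\quad\text{for all }q. \tag{7}$$

*Nearly antipodal caps barely intersect.* Let $\|\Delta\|^2\le4Ld$. If $i\in Cap(q+L\mathbf 1)\cap Cap(q+\Delta)$, then $\langle\zeta_i,\Phi(q+\Delta)-\Phi(q)\rangle\ge2\tau$. By Hoeffding's inequality, this has probability at most $e^{-4\tau^2/(8Ld)}=e^{-\Lambda r}$. The expected size of the intersection is thus at most $2d$. By (3) and a union bound over at most $|Z|^2$ pairs of points, with probability $1-o(1)$,
$$|Cap(q+L\mathbf 1)\cap Cap(q+\Delta)|\le12d\log_2(2L)\quad\text{for all such }q,\Delta. \tag{8}$$

*The instance.* Give the arcs of $H$ unit weights. Let $g_0$ be the set of sources. For $i\in[K]$, let $g_i$ consist of the sinks $y$ with $i\in Cap(lab(y))$ and the sources $x$ with $i\notin Cap(lab(x)+L\mathbf 1)$. Thus $k=K+1$.

If there is a hit, the path in Theorem 2(b) meets every group. So $OPT\le2\ell$ with probability $1-o(1)$.

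Suppose there is no hit, and that (7) and (8) hold. A feasible tree contains a source $x$. No arc enters a source, so $x$ is the root and is the only source in the tree. Each group $g_i$ with $i\in Cap(lab(x)+L\mathbf 1)$ must then be met at a sink reachable from $x$. By Theorem 2(c), (7) and (8), the tree has at least
$$\kappa=\frac{e^{(\Lambda-3)r}}{24\log_2(2L)}=\Theta\big(k^{(1-\beta')(1-3/\Lambda)}\big)=\Omega\big(k^{1-\beta-2\epsilon/3}\big)$$
sinks. By Theorem 2(a), its weight is at least $\kappa\ell$.

*The reduction.* Suppose the excluded algorithm exists. Answer "no" if the instance is infeasible. Otherwise, run the algorithm, and answer "yes" exactly when it returns a feasible tree of weight below $\kappa\ell$. For large $N$, its guarantee is below $\kappa/2$. The answer is therefore correct with probability at least $2/3-o(1)$, which repetition improves.

We have $k=d^{O(1)}$ and $k^\beta=O(d^{\beta/\beta'})=o(\log N)$. Hence $k^{O(1)}2^{O(k^\beta)}=N^{o(1)}$. Since $L=O(1/\epsilon)$ with an absolute constant, there is an absolute $c_0>0$ with $c_0\epsilon/\log(2/\epsilon)\le\gamma/16$. The total time is at most
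$$S^{O(1)}N^{(4-\gamma/4)(1+\gamma/16)+o(1)}=S^{O(1)}M^{2-\gamma^2/128+o(1)}. \tag{9}$$
This contradicts Hypothesis 1. □

## S6 THE LOWER BOUND FOR A GIVEN ROOT

*Proof of Theorem 4.* Choose $\alpha\in(0,1/2)$ whose binary entropy is at most $\epsilon$. Put
$$\theta=4^{-1/\alpha},\quad J=\lceil7/\theta\rceil,\quad L=J^3,\quad s=\lceil(2/\epsilon)\log_2d\rceil,\quad R=2^s,\quad T=2sR.$$
Then $T=d^{O(1)}$ and $R^\epsilon\ge d^2$.

*Random choices.* Choose uniform $s$-element sets $I_1,\dots,I_R\subseteq[d]$ and uniform vectors $\omega_1,\dots,\omega_T\in\{0,1\}^d$, all independently. With probability $1-o(1)$, the following hold.

- **(P1)** Every $\omega_j$ is a mask.
- **(P2)** For every $i$, the restrictions $\omega_j|_{I_i}$ take all $R$ possible values.
- **(P3)** For every $F\subseteq[d]$ with $|F|\le\theta d$, at most $2d$ indices $i$ have $|I_i\cap F|\ge\alpha s$.

Indeed, (P1) fails with probability at most $Te^{-d/18}$, and (P2) with probability at most $R^2e^{-T/R}=(2/e)^{2s}$. For (P3), fix $F$. Each index qualifies with probability at most $2^s\theta^{\alpha s}=1/R$. By (3), more than $2d$ indices qualify with probability at most $2^{-2d}$. There are at most $2^d$ sets $F$.

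If (P1) fails, answer "no". Otherwise, apply Theorem 2 with these masks, and add one uniform element of $Z$ to all labels. This preserves properties (a)–(c). We assume (P2) and (P3) below.

*From labels to bits.* Define $\chi:\mathbb Z_{2L}\to\{0,1\}$ to be 0 on $\{0,\dots,L-1\}$ and 1 elsewhere. For a source or sink $x$, let $\chi(x)\in\{0,1\}^d$ be the result of applying $\chi$ to each coordinate of its label. Adding $L\omega$ to a label flips exactly the bits where $\omega$ is 1.

Call a residue *marginal* if adding some integer of absolute value at most $J^2$ changes its bit. There are at most $4J^2$ marginal residues, a fraction of at most $2/J$. Call a source *stable* if its label has at most $3d/J$ marginal coordinates. Because of the random shift, each fixed source is stable with probability $1-o(1)$.

Suppose there is no hit, and a stable source $x$ reaches a sink $y$. The vector $\Delta$ in Theorem 2(c) has at most $4Ld/J^4=4d/J$ coordinates of absolute value above $J^2$. Hence
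$$\chi(x)\text{ and }\chi(y)\text{ differ in at most }7d/J\le\theta d\text{ coordinates.} \tag{10}$$

*The instance.* Add a root, and join it to each stable source by a new path of $T\ell$ arcs. All arcs have unit weight. For $i\in[R]$ and $\sigma\in\{0,1\}^{I_i}$, let $g_{i,\sigma}$ be the set of sinks $y$ with $\chi(y)|_{I_i}=\sigma$. Thus $k=R^2$.

If there is a hit, then with probability $1-o(1)$ the source $x$ in Theorem 2(b) exists and is stable. It reaches sinks with bit strings $\chi(x)\oplus\omega_j$ for all $j\in[T]$. By (P2), these sinks meet every group. So $OPT\le T\ell+2T\ell=3T\ell$.

Suppose there is no hit. Take a feasible tree with $n_1$ sources and $n_2$ sinks. Its weight is at least $\ell(Tn_1+n_2)$. Call $g_{i,\sigma}$ *near* a source $x$ if $\sigma$ and $\chi(x)|_{I_i}$ differ in fewer than $\alpha s$ places. By the entropy bound on Hamming balls, at most $R\cdot2^{\epsilon s}=R^{1+\epsilon}$ groups are near one source.

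Each sink in the tree descends from a stable source in the tree. By (10) and (P3), the sink belongs to at most $2d$ groups that are not near this source. Counting groups gives
$$R^2\le n_1R^{1+\epsilon}+2dn_2\le R^{1+\epsilon}\Big(n_1+\frac{n_2}T\Big),$$
where we use $2dT=4dsR\le R^{1+\epsilon}$ for large $d$. The tree therefore has weight at least $T\ell R^{1-\epsilon}$.

*The reduction.* The two cases differ by a factor of $R^{1-\epsilon}/3=k^{1/2-\epsilon/2}/3$. For large $N$, an $O(k^{1/2-\epsilon})$-approximation distinguishes them as in Section S5. The instance has size $S^{O(1)}N^{4-\gamma/4+o(1)}$, and $k=N^{o(1)}$. With $\delta=\gamma/16$, the time bound (9) applies and contradicts Hypothesis 1.

For the directed Steiner tree problem, add one terminal per group, with zero-weight arcs from the members of that group. This preserves $k$ and $OPT$, and multiplies the size by at most $O(k)$. □
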